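# The Sorted Bias of Doubly Robust Joint Learning: An Optimal Generalization Bound for Data Missing Not at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Ratings in recommender systems are often missing not at random (MNAR). Doubly robust learning handles them with an imputation model and a propensity model. The generalization bound of Wang et al. (2019) requires both models to be fixed in advance, and its bias term multiplies their errors pair by pair. We determine the right bound when both models are learned from finite classes on the same ratings as the prediction model. First, we construct a tuning-free estimator that competes with the best pair of models, for arbitrary true propensities. Its bias term is a *sorted product*: the two errors are arranged in decreasing order before they are multiplied, and learning from a class of size $N$ acts like a maximal error on about $\log N$ observed ratings. This term is at most a constant times the best known expression in mean squared errors and can be polynomially smaller. Next, for propensities of comparable size, we prove a matching minimax lower bound for every pair of sorted error sequences. The lower bound holds even when the original bias term is zero, so that term cannot be kept once there are two candidate imputation models.

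## 1 Introduction

A recommender system sees few of the ratings that its users could give, and the chance of seeing a rating usually depends on its value. The average error on such MNAR ratings can be far from the *prediction inaccuracy*, the average error over all user-item pairs.

There are two standard corrections. One imputes the missing errors. The other weights the observed errors by inverse propensities (Schnabel et al., 2016). Wang et al. (2019) combine them in a doubly robust (DR) estimator and prove a generalization bound for its minimizer. They then train the imputation and prediction models jointly. As they note, their theorem assumes fixed imputed errors, so it covers only the inner loop of this training. It also treats the propensities as fixed.

Existing results leave open what joint learning can guarantee. Sample splitting bounds the bias by a product of two root mean squared errors, each including the full cost of learning a model (Chernozhukov et al., 2018). Gu (2026) and Hu & Simchi-Levi (2026) obtain a smaller expression and prove it optimal for the partial linear model. That expression also describes each model by a mean squared error. It cannot distinguish a few large errors from many small ones, whereas the bias term of Wang et al. can.

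We answer the question in terms of the whole distribution of each error. Our contributions are the following.

- We give a joint learning approach whose generalization bound competes with the best imputation model and the best propensity model in two finite classes. Neither class needs to contain the truth, and the approach needs no knowledge of their accuracy.
- We prove that the bound is minimax optimal up to a universal constant for every pair of error distributions, in the setting of Section 5.
- We prove that no estimator can compete with the best pair of models in the original bias term, even with two imputation models and one propensity model.

## 2 Preliminaries

Number the user-item pairs $j=1,\dots,n$ in any fixed order, with $n\ge2$. The true ratings $r_j$ are fixed. The observation indicators $o_j$ are independent Bernoulli variables with unknown propensities $p_j\in(0,1]$, which may depend on the ratings in any way.

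Let $\mathcal H$ be a finite space of prediction matrices. Each $h\in\mathcal H$ has prediction errors $e_j=e_j(h)$, scaled to lie in $[0,1]$ and known when $o_j=1$. Its prediction inaccuracy is $\mathcal P(h)=\frac1n\sum_je_j$.

An *imputation model* $g$ assigns imputed errors $g_j=g_j(h)\in[0,1]$ to each $h$. A *propensity model* is a vector $q\in(0,1]^n$. Their errors are

$$\delta_j=e_j-g_j,\qquad \Delta_j=\frac{q_j-p_j}{q_j},\qquad \kappa_j=\Big|\frac1{q_j}-\frac1{p_j}\Big|=\frac{|\Delta_j|}{p_j}.$$

The DR estimator is $\mathcal E_{\rm DR}(h)=\frac1n\sum_j(g_j+o_j\delta_j/q_j)$. For fixed $g$ and $q$, Theorem 4.1 of Wang et al. (2019) states that, with probability $1-\eta$, its minimizer $\hat h$ satisfies

$$\mathcal P(\hat h)\le\mathcal E_{\rm DR}(\hat h)+\frac1n\sum_j|\Delta_j\delta_j(\hat h)|+\max_{h\in\mathcal H}\frac1n\sqrt{\frac{\log(2|\mathcal H|/\eta)}2\sum_j\frac{\delta_j(h)^2}{q_j^2}}.\tag{1}$$

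We are instead given a finite class $\mathcal G$ of imputation models and a finite class $\mathcal Q$ of propensity models, each of which can be evaluated on all pairs. Let $B$ be an upper bound on $1/q_j$ over all $q\in\mathcal Q$ and all $j$. We assume no such bound on $1/p_j$.

The *profile* of $z\in\mathbb R^n$ is its decreasing rearrangement

$$z^*(t)=\min\Big\{s\ge0:\sum_{j:|z_j|>s}p_j\le t\Big\},\qquad t\ge0.$$

This step function lists the values $|z_j|$ from largest to smallest and gives pair $j$ a step of length $p_j$. Thus $t$ counts expected observed ratings. The bias sum in Eq. 1 equals $\sum_jp_j\kappa_j|\delta_j|$, and its sorted version is $\int_0^\infty\kappa^*\delta^*\,dt$.

We write $\|z\|^2=\sum_jp_jz_j^2$ and multiply vectors entrywise. The symbols $C$ and $\lesssim$ involve only universal constants.

## 3 Sequential Doubly Robust Estimator

We process the pairs in order and let each use models learned from the earlier pairs. Call a sequence *predictable* if its $j$-th term is a function of $o_1,\dots,o_{j-1}$, and let $\mathbb E_j$ denote expectation given these indicators. For predictable imputed errors $b_j\in[-1,2]$ and inverse propensities $v_j\in[1,B]$, define

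$$\mathcal E_{\rm seq}(h)=\frac1n\sum_j\big(b_j+o_jv_j(e_j-b_j)\big).$$

**Lemma 3.1** (Bias and Tail Bound)**.** *Let $z=e-b$ and fix $\sigma,\ell>0$. With probability at least $1-2e^{-\ell}$, either $\|vz\|>\sigma$ or*

$$n\,|\mathcal E_{\rm seq}(h)-\mathcal P(h)|\le\Big|\sum_j(p_jv_j-1)z_j\Big|+\sigma\sqrt{2\ell}+2B\ell .$$

*Proof.* We have $n(\mathcal E_{\rm seq}-\mathcal P)=\sum_j(p_jv_j-1)z_j+\sum_j(o_j-p_j)v_jz_j$. The last sum is a martingale with increments bounded by $R=2B$ and total conditional variance at most $\|vz\|^2$. By Freedman's (1975) inequality, the probability that it exceeds $t$ in absolute value while this variance is at most $\sigma^2$ is at most $2\exp(-t^2/(2\sigma^2+2Rt/3))$. Take $t=\sigma\sqrt{2\ell}+2B\ell$. □

We choose $b_j$ and $v_j$ by defensive forecasting (Vovk et al., 2005). A *forecaster* has a finite set $\mathcal F$ of *tests*. At step $j$ it is given three predictable objects:

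- a compact interval $I_j$;
- a scale $\tau_j\in(0,1]$ that is nondecreasing in $j$;
- a continuous function $f_j:I_j\to[-1,1]$ for each test $f$.

It outputs $\theta_j\in I_j$ and then receives feedback $\xi_j\in[-1,1]$, determined by $o_1,\dots,o_j$. To choose $\theta_j$, it forms

$$\Phi_j(\theta)=\sum_{f\in\mathcal F}\pi_j(f)f_j(\theta),\qquad \pi_j(f)=\prod_{i<j}\Big(1+\frac{f_i(\theta_i)\xi_i}4\Big)^{\tau_i/\tau_j}.$$

It outputs the smallest zero of $\Phi_j$ in $I_j$. If there is none, it outputs the right endpoint when $\Phi_j>0$ and the left endpoint when $\Phi_j<0$. This rule has the following guarantee (see the appendix for all remaining proofs).

**Lemma 3.2** (Forecasting Bound)**.** *Suppose that $\Phi_j(\theta_j)\xi_j\le0$ always holds. For each test $f$ and each $\lambda>0$, with probability at least $1-e^{-\lambda}$,*

$$\sum_j\tau_j\,\mathbb E_j\big[2f_j(\theta_j)\xi_j-f_j(\theta_j)^2\xi_j^2\big]\le8\big(\tau_n\log|\mathcal F|+\lambda\big).$$

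## 4 Joint Learning Approach

We use three forecasters. The first two learn the propensities and the imputed errors, with tests at all dyadic thresholds so that whole profiles are controlled. The third corrects the imputed errors so that the residual is nearly uncorrelated with the error made in learning the propensities.

Let $J=\lceil\log_2n\rceil+1$ and $\mathcal S=\{1,\frac12,\dots,2^{1-J}\}$. For $s\in\mathcal S$, define

$$\varphi_s(u)=\operatorname{sign}(u)\,(|u|-\sqrt s)_+,\qquad \psi_s(u)=\operatorname{sign}(u)\min\{1,(2|u|/s-1)_+\}.$$

**Algorithm 1** (Sequential Joint Learning)**.** For each $h\in\mathcal H$, perform the following steps for $j=1,\dots,n$. The tests range over all $q\in\mathcal Q$, $g\in\mathcal G$ and $s\in\mathcal S$.

1. *Inverse propensity.* Forecaster 1 outputs $v_j\in[\min_q1/q_j,\ \max_q1/q_j]$. It has scale $1$, feedback $(1-o_jv_j)/B$, and tests $\varphi_s\big((1/q_j-\theta)/B\big)$. Put $\omega_j=(v_j/B)^2$.
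2. *Imputed error.* Forecaster 2 outputs $a_j\in[\min_gg_j,\ \max_gg_j]$. It has scale $1$, feedback $o_j\varepsilon_j$ with $\varepsilon_j=e_j-a_j$, and tests $\psi_s(g_j-\theta)$ and $\omega_j(g_j-\theta)$.
3. *Scale.* Let $k=\lceil\log(2|\mathcal Q|+J+1)\rceil$. Let $\tau_j$ be the $k$-th largest entry of the list made of $k$ copies of $1/k$ and the numbers $o_i|\varepsilon_i|$, $i<j$. Let $\bar\varepsilon_j$ be $\varepsilon_j$ clipped to $[-\tau_j,\tau_j]$.
4. *Correction.* Forecaster 3 outputs $c_j\in[-\tau_j,\tau_j]$. It has scale $\tau_j$, feedback $o_j(\bar\varepsilon_j-c_j)/(2\tau_j)$, and tests $\pm(1/q_j-v_j)/B$, $-\psi_s(\theta)$ and $-\omega_j\theta/2$.

Compute $\mathcal E_{\rm seq}(h)$ with $b_j=a_j+c_j$, and return a minimizer $\hat h$ of $\mathcal E_{\rm seq}$ over $\mathcal H$.

The algorithm uses $e_j$ only when $o_j=1$. If $\mathcal G$ and $\mathcal Q$ are singletons, then $v_j=1/q_j$, $a_j=g_j$ and $c_j=0$. In that case $\mathcal E_{\rm seq}=\mathcal E_{\rm DR}$, and Eq. 1 continues to hold. For general classes and $\eta\in(0,1)$, put

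$$\ell=\log\frac{4|\mathcal H|}\eta,\qquad \lambda=\ell+\log(4J),\qquad L_G=\log|\mathcal G|+\lambda,\qquad L_Q=\log|\mathcal Q|+\lambda .$$

**Theorem 4.1** (Generalization Bound)**.** *For any ratings, propensities and finite classes $\mathcal H,\mathcal G,\mathcal Q$, with probability at least $1-\eta$, every $h\in\mathcal H$ satisfies $|\mathcal E_{\rm seq}(h)-\mathcal P(h)|\le\Gamma(h)$, where*

$$\Gamma(h)=\min_{g\in\mathcal G,\,q\in\mathcal Q}\Bigg\{\underbrace{\frac Cn\int_0^\infty\big(\kappa^*(t)+B\,\mathbf 1_{t<L_Q}\big)\big(\delta^*(t)+\mathbf 1_{t<L_G}\big)\,dt}_{\text{Bias Term}}+\underbrace{\frac1n\sqrt{2\ell\sum_j\frac{p_j\delta_j^2}{q_j^2}}+\frac{CB\sqrt{\ell L_G}}n}_{\text{Variance Term}}\Bigg\}.$$

*In particular, $\mathcal P(\hat h)\le\mathcal E_{\rm seq}(\hat h)+\Gamma(\hat h)$ and $\mathcal P(\hat h)-\min_h\mathcal P(h)\le2\max_h\Gamma(h)$.*

The leading part of the variance term is what Bernstein's inequality would give if the best pair were known. It replaces the factor $1/2$ of Eq. 1 by $2p_j$, which is small for sparse ratings, and it involves neither $|\mathcal G|$ nor $|\mathcal Q|$. The integral in the bias term expands to

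$$\int_0^\infty\kappa^*\delta^*+\int_0^{L_G}\kappa^*+B\int_0^{L_Q}\delta^*+B\min\{L_G,L_Q\}.\tag{2}$$

Setting $\kappa=0$ or $\delta=0$ in Eq. 2 gives double robustness with respect to the two classes.

**Corollary 4.1** (Double Robustness)**.** *If $\mathcal Q$ contains the true propensities, then*

$$n\Gamma(h)\le\min_{g\in\mathcal G}\sqrt{2\ell\sum_j\delta_j^2/p_j}+CB\big(L_Q+\sqrt{\ell L_G}\big).$$

*If some $g\in\mathcal G$ imputes the errors of $h$ exactly, then*

$$n\Gamma(h)\lesssim\min_{q\in\mathcal Q}\int_0^{L_G}\kappa^*+B\min\{L_G,L_Q\}+B\sqrt{\ell L_G}.$$

We next compare with bounds in mean squared errors. Suppose that all true and candidate propensities lie in $[\rho/2,\rho]$, and let $B=2/\rho$ and $m=\rho n$. Define the approximation errors $a_G=\|\delta\|/\sqrt m$ and $a_Q=\rho\|\kappa\|/\sqrt m$, and the stochastic errors $s_G=\sqrt{L_G/m}$ and $s_Q=\sqrt{L_Q/m}$.

**Corollary 4.2** (Bias Comparison)**.** *For every pair $(g,q)$, the bias term of Theorem 4.1 is at most a constant times*

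$$a_Ga_Q+\min\{a_Qs_G+s_Q^2,\ a_Gs_Q+s_G^2\}.\tag{3}$$

Eq. 3 is the expression of Gu (2026) and Hu & Simchi-Levi (2026). Passing to it can lose a polynomial factor. For example, fix $\rho$, $\eta$, $|\mathcal H|$ and $|\mathcal G|$. Suppose that $\mathcal Q$ contains the truth, $\log|\mathcal Q|\asymp m^{3/4}$, and the best imputation model has $|\delta_j|=m^{-1/4}$ on all pairs. Table 1 gives the resulting orders. The variance term is only $O(m^{-3/4})$ here.

Table 1: Bias bounds when both models are learned.

| Bound | General form | Example |
|---|---|---|
| DR with sample splitting | $(a_G+s_G)(a_Q+s_Q)$ | $m^{-3/8}$ |
| Best mean squared expression | Eq. 3 | $m^{-3/8}$ |
| Theorem 4.1 | Eq. 2 divided by $n$ | $m^{-1/2}$ |

## 5 Minimax Optimality

We now show that sorting is necessary, as is every term of Eq. 2. Fix $\rho\in(0,\frac14]$ and put $m=\rho n$. Fix integers $2\le N_H\le N_G\le e^m$ and $1\le N_Q\le e^m$. Fix nonincreasing functions $\alpha,\beta:[0,\infty)\to[0,1]$ that vanish on $[m,\infty)$. A problem is *admissible* if the following hold.

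1. Ratings and predictions lie in $[0,1]$, and $e_j=|h_j-r_j|$.
2. All true and candidate propensities lie in $[\rho/2,\rho]$.
3. The classes satisfy $|\mathcal H|\le N_H$, $|\mathcal G|\le N_G$ and $|\mathcal Q|\le N_Q$.
4. Some pair $(g,q)$ has $\rho\kappa^*\le\alpha$ and has $\delta^*\le\beta$ for all $h\in\mathcal H$.

A learner sees the three classes and the observed ratings and returns $\hat h\in\mathcal H$, possibly at random. Let $\mathfrak M$ be the infimum over learners of the supremum over admissible problems of $\mathbb E[\mathcal P(\hat h)-\min_h\mathcal P(h)]$.

Define $\mathfrak M_0\le\mathfrak M$ in the same way, with the added requirement that the pair in condition 4 has $\Delta_j\delta_j=0$ for all $j$ and $h$. For that pair, the bias term of Eq. 1 is zero.

**Theorem 5.1** (Minimax Rate)**.** *Let $\tilde\alpha(t)=\max\{\alpha(t),\mathbf 1_{t<\log N_Q}\}$, $\tilde\beta(t)=\max\{\beta(t),\mathbf 1_{t<\log N_G}\}$, and*

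$$\Psi=\frac1m\int_0^m\tilde\alpha\tilde\beta\,dt+\frac1m\sqrt{\log N_H\int_0^m\tilde\beta^2\,dt}.$$

*Then $\Psi\lesssim\mathfrak M_0\le\mathfrak M$. If $N_H\ge\log n$, then also $\mathfrak M\lesssim\Psi$, and Algorithm 1 with $B=2/\rho$ attains this rate without knowing $\alpha$ or $\beta$.*

Taking $\alpha=\beta=1$ on $[0,m)$ gives the following consequence.

**Corollary 5.1** (Failure of the Unsorted Bias Term)**.** *There is a universal $c>0$ such that, for $\rho\le\frac14$ and $\rho n\ge1$, every learner has expected excess inaccuracy at least $c$ on some problem with $|\mathcal H|,|\mathcal G|\le2$ and $|\mathcal Q|=1$. In this problem, one pair $(g,q)$ makes the bias term of Eq. 1 zero and its variance term $O\big(\rho^{-1}\sqrt{\log(4/\eta)/n}\big)$.*

Hence no estimator can bound $|\mathcal E(h)-\mathcal P(h)|$ for all $h$, with high probability, by a multiple of the terms of Eq. 1 at the best pair plus a vanishing remainder. The minimizer of such an estimator would contradict the corollary.

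## 6 Related Work

Later DR approaches for recommendation stabilize small propensities (Li et al., 2023b) or relax the conditions for unbiasedness (Li et al., 2024). Multiple robust learning (Li et al., 2023a) also uses several candidate models and fits a linear combination of them. Our bound depends on the number of candidates only through its logarithm and comes with a matching lower bound.

Products of mean squared errors appear in double machine learning (Chernozhukov et al., 2018) and in its learning versions (Athey & Wager, 2021; Foster & Syrgkanis, 2023). They are optimal when only the mean squared errors of fixed models are known (Balakrishnan et al., 2023; Jin & Syrgkanis, 2024).

The closest work separates approximation error from stochastic error. Gu et al. (2026) and Gu (2026) show that calibration against a model class makes its stochastic error enter quadratically, and they treat general linear functionals and treatment effects. Hu & Simchi-Levi (2026) prove Eq. 3 optimal for the partial linear model and list missing data among the open cases. Our correction step follows this calibration principle, and our lower bound has the same four cases as that of Hu & Simchi-Levi. These studies differ from ours in two ways: (1) they measure approximation error in mean square, while we obtain the rate for every pair of profiles with one untuned estimator; (2) they estimate one parameter with noisy outcomes and general classes, while we keep the fixed ratings and finite classes of Wang et al. Our theorems therefore do not imply theirs.

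Several of our tools are borrowed. Lee & Ma (2024) analyze DR estimators whose outcome models are learned online. Correcting one model against the error of the other appears in Benkeser et al. (2017) and Kim et al. (2022). The product weights are those of Cesa-Bianchi et al. (2007), and step 3 extends the clipping at a running maximum of Cutkosky (2019). Controlling many norms or losses at once is the theme of approximate majorization (Goel & Meyerson, 2006) and omniprediction (Gopalan et al., 2022). The lower bound uses sign mixtures as in Robins et al. (2009) and the random codebooks of Wyner (1975).

## 7 Conclusions

We extended the DR generalization bound from fixed models to jointly learned imputation and propensity models. The bias term becomes a sorted product, and we showed that this change cannot be avoided. The upper bound holds for all propensities and bounded errors. Its optimality is proved for absolute error, propensities of comparable size, and $\log n\le N_H\le N_G$. Algorithm 1 enumerates the classes, so an efficient version for large parametric classes remains open.

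## References

Athey, S. and Wager, S. Policy learning with observational data. *Econometrica*, 2021.

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

Benkeser, D., Carone, M., van der Laan, M., and Gilbert, P. Doubly robust nonparametric inference on the average treatment effect. *Biometrika*, 2017.

Bennett, C. and Sharpley, R. *Interpolation of Operators*. Academic Press, 1988.

Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

Chernozhukov, V. et al. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 2018.

Cutkosky, A. Artificial constraints and hints for unbounded online learning. In *COLT*, 2019.

Foster, D. J. and Syrgkanis, V. Orthogonal statistical learning. *Annals of Statistics*, 2023.

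Freedman, D. A. On tail probabilities for martingales. *Annals of Probability*, 1975.

Goel, A. and Meyerson, A. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 2006.

Gopalan, P., Kalai, A. T., Reingold, O., Sharan, V., and Wieder, U. Omnipredictors. In *ITCS*, 2022.

Gu, Y. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541, 2026.

Gu, Y., Yin, Q., Cai, T., and Fan, J. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.

Hu, H. and Simchi-Levi, D. Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997, 2026.

Jin, J. and Syrgkanis, V. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264, 2024.

Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F., and Reingold, O. Universal adaptability: Target-independent inference that competes with propensity scoring. *PNAS*, 2022.

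Lee, J. and Ma, C. Off-policy estimation with adaptively collected data: the power of online learning. arXiv:2411.12786, 2024.

Li, H., Dai, Q., Li, Y., Lyu, Y., Dong, Z., Zhou, X.-H., and Wu, P. Multiple robust learning for recommendation. In *AAAI*, 2023a.

Li, H., Zheng, C., and Wu, P. StableDR: Stabilized doubly robust learning for recommendation on data missing not at random. In *ICLR*, 2023b.

Li, H. et al. Relaxing the accurate imputation assumption in doubly robust learning for debiased collaborative filtering. In *ICML*, 2024.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. Semiparametric minimax rates. *Electronic Journal of Statistics*, 2009.

Schnabel, T., Swaminathan, A., Singh, A., Chandak, N., and Joachims, T. Recommendations as treatments: Debiasing learning and evaluation. In *ICML*, 2016.

Vovk, V., Takemura, A., and Shafer, G. Defensive forecasting. In *AISTATS*, 2005.

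Wang, X., Zhang, R., Sun, Y., and Qi, J. Doubly robust joint learning for recommendation on data missing not at random. In *ICML*, 2019.

Wyner, A. D. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 1975.

---

# Appendix: Proofs of Lemmas and Theorems

## A.1 Proof of Lemma 3.2

Write $U_j^f=f_j(\theta_j)\xi_j/4$ and $A_j=|\mathcal F|^{-1}\sum_f\pi_j(f)(1+U_j^f)$. The hypothesis gives $A_j\le|\mathcal F|^{-1}\sum_f\pi_j(f)$, and in particular $A_1\le1$. For $j\ge2$ we have $\pi_j(f)=[\pi_{j-1}(f)(1+U^f_{j-1})]^{\tau_{j-1}/\tau_j}$. Jensen's inequality therefore gives $A_j\le A_{j-1}^{\tau_{j-1}/\tau_j}$. Hence $A_n\le1$, and every test satisfies

$$\sum_j\tau_j\log(1+U_j^f)\le\tau_n\log|\mathcal F|.\tag{4}$$

Fix $f$, drop the superscript, and put $\mu_j=\mathbb E_j[U_j-2U_j^2]$. Since $(1+U)^{-1}\le1-U+2U^2$ for $|U|\le\frac12$,

$$\mathbb E_j\big[e^{\mu_j}/(1+U_j)\big]\le e^{\mu_j}(1-\mu_j)\le1 .$$

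By Jensen's inequality, the conditional mean stays at most $1$ after raising this variable to the predictable power $\tau_j\le1$. The product of these powers thus has mean at most $1$. By Markov's inequality, with probability at least $1-e^{-\lambda}$,

$$\sum_j\tau_j\mu_j\le\sum_j\tau_j\log(1+U_j)+\lambda .$$

Combine this with Eq. 4 and multiply by $8$. □

## A.2 Facts about Profiles

Let $\|z\|_{(t)}=\int_0^tz^*$. Since $\sum_jp_j(|z_j|-s)_+=\int_0^\infty(z^*-s)_+$,

$$\|z\|_{(t)}=\min_{s\ge0}\Big\{st+\sum_jp_j(|z_j|-s)_+\Big\},\tag{5}$$

with the minimum at $s=z^*(t)$. In particular, $\|\cdot\|_{(t)}$ is monotone in $|z|$ and satisfies the triangle inequality. For a nonnegative nonincreasing function $Y$, write $z\prec Y$ if $\|z\|_{(t)}\lesssim\int_0^tY$ for all $t$.

We use two classical results (Bennett & Sharpley, 1988, Chapter 2). The Hardy–Littlewood inequality states that $\sum_jp_j|z_jz_j'|\le\int z^*z'^*$. Hardy's lemma states that if $F_1,F_2\ge0$ and $\int_0^tF_1\le\int_0^tF_2$ for all $t$, then $\int F_1F\le\int F_2F$ for every nonnegative nonincreasing $F$. Applying the first once and the second twice gives

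$$z\prec X\ \text{ and }\ z'\prec Y\quad\Longrightarrow\quad\sum_jp_j|z_jz_j'|\lesssim\int_0^\infty XY.\tag{6}$$

**Lemma A.1** (Dyadic Thresholds)**.** *Let $z\in[-1,1]^n$, $y\in\mathbb R^n$ and $A\ge0$.*

*(a) If $\sum_jp_j(|z_j|-s)_+\le\sum_jp_j(|y_j|-s)_++A$ for all $s\in\mathcal S$, then $\|z\|_{(t)}\le2\|y\|_{(t)}+A+1$ for all $t$.*

*(b) If $\sum_jp_j|\psi_s(z_j)|(|z_j|-3|y_j|)\le A$ for all $s\in\mathcal S$, then $\|z\|_{(t)}\le12\|y\|_{(t)}+A+1$ for all $t$.*

*Proof.* (a) Both norms are constant for $t\ge n$, so let $t\le n$. If $y^*(t)\ge1$, then $\|z\|_{(t)}\le t\le\|y\|_{(t)}$. Otherwise choose $s\in\mathcal S$ with $y^*(t)\le s\le2y^*(t)+1/n$. By Eq. 5,

$$\|z\|_{(t)}\le st+\sum_jp_j(|y_j|-s)_++A\le2\|y\|_{(t)}+1+A .$$

(b) For real $z$ and $y$ we have

$$(|z|-s)_+\le|\psi_s(z)|(|z|-3|y|)+(6|y|-s)_+ .$$

This is immediate for $|z|\le s/2$. For $s/2<|z|<s$, it follows from $3|y|-|z|\le(6|y|-s)_+$. For $|z|\ge s$, it reads $3|y|-s\le(6|y|-s)_+$. Sum with weights $p_j$ and apply (a) to $6y$. □

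## A.3 Proof of Theorem 4.1

All three forecasters satisfy the hypothesis of Lemma 3.2. For forecasters 1 and 2, every test is nonnegative at the left endpoint of $I_j$ and nonpositive at the right endpoint, so $\Phi_j$ has a zero. For forecaster 3, the feedback is nonpositive when $c_j=\tau_j$ and nonnegative when $c_j=-\tau_j$. The logarithms of their numbers of tests are at most $L_Q$, $L_G$ and $k$, respectively, and $k\le L_Q$.

Fix $h$ and a pair $(g,q)$. Define

$$w_j=\frac1{q_j},\qquad u_j=\frac{w_j-v_j}B,\qquad x_j=\frac{\kappa_j}B,$$

$$X(t)=x^*(t)+\mathbf 1_{t<L_Q},\qquad Y(t)=\delta^*(t)+\mathbf 1_{t<L_G},\qquad S=\int_0^\infty XY .$$

The integral in the theorem equals $BS$. Also $|u_j|\le1$ and $1\le\ell\le\lambda\le S$.

For predictable $y_j\in[0,1]$, we have $\mathbb E_je^{o_jy_j}\le e^{2p_jy_j}$ and $\mathbb E_je^{-o_jy_j}\le e^{-p_jy_j/2}$. The sequences $\varepsilon$ and $\bar\varepsilon$ are predictable because $e$ is fixed. So each of the following $J+1$ inequalities fails with probability at most $e^{-\lambda}$:

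$$\sum_jo_j(|\varepsilon_j|-s)_+\le2\sum_jp_j(|\varepsilon_j|-s)_++\lambda\qquad(s\in\mathcal S),\tag{7}$$

$$\sum_jp_j|\varepsilon_j-\bar\varepsilon_j|\le2\sum_jo_j|\varepsilon_j-\bar\varepsilon_j|+2\lambda.\tag{8}$$

Let $\Omega$ be the event that Eqs. 7 and 8 hold and that the bound of Lemma 3.2 holds for every test involving no model other than $g$ or $q$. The three forecasters have $J$, $J+1$ and $J+3$ such tests. Since $J\ge2$, the event $\Omega$ fails with probability at most $(4J+5)e^{-\lambda}\le2e^{-\ell}$. The next three lemmas hold on $\Omega$.

**Lemma A.2** (Learned Propensities)**.** *$u^2\prec X$.*

*Proof.* We omit the index $j$. The feedback of forecaster 1 has conditional mean $p\,(u+(1/p-w)/B)$. Since $1/p\le B+Bx$, its conditional second moment is

$$\frac{1-p+p(v-1)^2}{B^2}\le p\,\frac{B+Bx+(B-1)^2}{B^2}\le p(1+x).$$

Let $\phi=|\varphi_s(u)|$, so that $\phi\le|u|\le1$. For this test, the summand in Lemma 3.2 is at least

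$$2p\phi(|u|-x)-p\phi^2(1+x)\ge p\phi(|u|-3x).$$

Hence $\sum_jp_j\phi_j(|u_j|-3x_j)\le16L_Q$. Next we claim that

$$(u^2-s)_+\le4\phi(|u|-3x)+(18x-s)_+ .$$

This is immediate if $u^2\le s$. Otherwise $u^2-s\le2\phi|u|$, so $u^2-s-4\phi(|u|-3x)\le2\phi(6x-|u|)$. The right side is nonpositive if $6x\le|u|$. If $6x>|u|$, then $s<6x$, and the right side is at most $12x\le18x-s$. This proves the claim.

Lemma A.1(a) now gives $\|u^2\|_{(t)}\le36\|x\|_{(t)}+64L_Q+1$, which suffices for $t>L_Q$. For $t\le L_Q$, we have $\|u^2\|_{(t)}\le t\le\int_0^tX$. □

**Lemma A.3** (Learned Imputation)**.** *$\varepsilon\prec Y$ and $\|v\varepsilon\|^2\le\|v\delta\|^2+16B^2L_G$.*

*Proof.* Let $d=g-a$, so that $\varepsilon=\delta+d$ and $|d|,|\varepsilon|\le1$. For the test $\psi_s(d)$, the summand in Lemma 3.2 is

$$p\big(2\psi_s(d)\varepsilon-\psi_s(d)^2\varepsilon^2\big)\ge p|\psi_s(d)|\big(2|d|-2|\delta|-|\varepsilon|\big)\ge p|\psi_s(d)|\big(|d|-3|\delta|\big).$$

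Lemma A.1(b) and the triangle inequality give $\|\varepsilon\|_{(t)}\le13\|\delta\|_{(t)}+16L_G+1$. Together with $\|\varepsilon\|_{(t)}\le t$, this yields $\varepsilon\prec Y$.

For the test $\omega d$, the summand is at least $p\omega(2d\varepsilon-d^2)=p\omega(\varepsilon^2-\delta^2)$. Its sum is at most $16L_G$, which proves the second claim. □

**Lemma A.4** (Correction)**.** *The final residual $z=e-b=\varepsilon-c$ satisfies*

$$z\prec Y,\qquad \Big|\sum_jp_ju_jz_j\Big|\lesssim S,\qquad \|vz\|\le\|v\varepsilon\|+CB\sqrt S .$$

*Proof.* We first bound the effect of clipping. Let $T$ be the sum of the $k$ largest entries of the list in step 3 after all $n$ pairs have been added. This sum starts at $1$, and pair $j$ increases it by $(o_j|\varepsilon_j|-\tau_j)_+=o_j|\varepsilon_j-\bar\varepsilon_j|$. Hence

$$\sum_jo_j|\varepsilon_j-\bar\varepsilon_j|\le T,\qquad k\tau_n\le T .$$

Choose $s\in\mathcal S$ with $\varepsilon^*(k)\le s\le2\varepsilon^*(k)+1/n$. By Eqs. 5 and 7 and Lemma A.3,

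$$T\le1+\min\{k,n\}\,s+\sum_jo_j(|\varepsilon_j|-s)_+\le2+2\|\varepsilon\|_{(k)}+\lambda\lesssim\int_0^kY+\lambda.\tag{9}$$

Since $k\le L_Q$, we get $T\lesssim S$. Eq. 8 then gives

$$\sum_jp_j|\varepsilon_j-\bar\varepsilon_j|\lesssim S.\tag{10}$$

Put $\zeta=\bar\varepsilon-c$, so that $|\zeta_j|\le2\tau_j$ and $z=\zeta+(\varepsilon-\bar\varepsilon)$. For each test of forecaster 3 covered by $\Omega$, with values $f_j$, Lemma 3.2 gives

$$\sum_jp_j\Big(f_j\zeta_j-\frac{f_j^2\zeta_j^2}{4\tau_j}\Big)\le8(T+\lambda).\tag{11}$$

Note that $\zeta_j^2/(4\tau_j)\le|\zeta_j|/2\le1$. We apply Eq. 11 to the three kinds of tests.

*Tests $f=-\psi_s(c)$.* The summand is at least $\frac12p|\psi_s(c)|(|c|-3|\varepsilon|)$. By Lemma A.1(b),

$$\|c\|_{(t)}\le12\|\varepsilon\|_{(t)}+16(T+\lambda)+1.\tag{12}$$

We deduce $c\prec Y$ in three cases, using $\lambda\le\int_0^tY$ in the last two.

- If $t\le L_G$, then $\|c\|_{(t)}\le t\le\int_0^tY$.
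- If $t>L_G$ and $t\ge k$, then Eqs. 9 and 12 and Lemma A.3 give $\|c\|_{(t)}\lesssim\int_0^tY$.
- If $L_G<t<k$, then $\|c\|_{(t)}\le t\tau_n\le\frac tkT\lesssim\frac tk\int_0^kY+\lambda\lesssim\int_0^tY$, because $Y$ is nonincreasing.

Since $\varepsilon\prec Y$, it follows that $z\prec Y$ and $\zeta\prec Y$.

*Tests $f=\pm u$.* Eq. 11 gives

$$\Big|\sum_jp_ju_j\zeta_j\Big|\le\frac12\sum_jp_ju_j^2|\zeta_j|+8(T+\lambda)\lesssim S,$$

where the last step uses Lemma A.2 and Eq. 6. Adding Eq. 10 proves the second claim.

*Test $f=-\omega c/2$.* The summand is at least $\frac14p\omega(-2c\zeta-c^2)=\frac14p\omega(\zeta^2-\bar\varepsilon^2)$. Hence $\|v\zeta\|^2\le\|v\varepsilon\|^2+CB^2S$. By Eq. 10, $\|v(\varepsilon-\bar\varepsilon)\|^2\lesssim B^2S$. The triangle inequality proves the third claim. □

We now finish the proof of the theorem. Since $p_jv_j-1=p_j(w_j-1/p_j)-Bp_ju_j$ and $x\prec X$, Lemma A.4 and Eq. 6 give, on $\Omega$,

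$$\Big|\sum_j(p_jv_j-1)z_j\Big|\le B\sum_jp_jx_j|z_j|+B\Big|\sum_jp_ju_jz_j\Big|\lesssim BS .$$

Next, $\|v\delta\|\le\|w\delta\|+B\|u\delta\|$, and $\|u\delta\|^2\le\sum_jp_ju_j^2|\delta_j|\lesssim S$ by Lemma A.2 and Eq. 6. With Lemmas A.3 and A.4, we obtain on $\Omega$

$$\|vz\|\le\sigma:=\|w\delta\|+CB\big(\sqrt S+\sqrt{L_G}\big).$$

The number $\sigma$ is not random, so Lemma 3.1 applies. Using $\ell\le S$, we find that with probability at least $1-4e^{-\ell}=1-\eta/|\mathcal H|$,

$$n\,|\mathcal E_{\rm seq}(h)-\mathcal P(h)|\le\sqrt{2\ell}\,\|w\delta\|+CB\big(S+\sqrt{\ell L_G}\big).$$

For each $h$, apply this to a pair $(g,q)$ that minimizes the right side. That pair is not random. A union bound over $\mathcal H$ proves the uniform bound, and the two statements about $\hat h$ follow because it minimizes $\mathcal E_{\rm seq}$. □

## A.4 Proof of Corollary 4.2

Divide Eq. 2 by $n$. We have $\rho\kappa^*\le1$, $\delta^*\le1$ and $B/n=2/m$. By these bounds and the Cauchy–Schwarz inequality, the four terms are at most

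$$a_Ga_Q,\qquad \min\{a_Qs_G,s_G^2\},\qquad 2\min\{a_Gs_Q,s_Q^2\},\qquad 2\min\{s_G^2,s_Q^2\}.$$

Each of the last three is at most twice the minimum in Eq. 3. □

## A.5 Proof of Theorem 5.1

Put $W=\big(\log N_H\int\tilde\beta^2\big)^{1/2}$ and

$$I_1=\int_0^m\alpha\beta,\qquad I_2=\int_0^{\log N_G}\alpha,\qquad I_3=\int_0^{\log N_Q}\beta,\qquad I_4=\log\min\{N_G,N_Q\}.$$

Then $\max_iI_i\le\int\tilde\alpha\tilde\beta\le\sum_iI_i$. Also $\int\tilde\beta^2\ge\log N_G\ge\log N_H$, so $W\ge\log N_H\ge\log2$.

**Upper bound.** Let $\iota=1+\log(1/\eta)$. If $N_H\ge\log n$, then $\ell\le\lambda\lesssim\iota\log N_H$ and $L_G\lesssim\iota\log N_G$. For the pair in condition 4, Eq. 2 is at most $\frac2\rho(\sum_iI_i+3\lambda)$, and the variance term is $\lesssim\iota W/m$. By Theorem 4.1, the excess inaccuracy is $\lesssim\iota\Psi$ with probability at least $1-\eta$. The algorithm does not depend on $\eta$, so integrating the tail gives $\mathfrak M\lesssim\Psi$.

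**Lower bound.** We bound the average excess inaccuracy under priors on admissible problems. The symbols introduced below are local to this proof.

Each imputation model will be given by *imputed ratings* $\tilde r$ through $g_j(h)=|h_j-\tilde r_j|$, so that $|\delta_j|\le|r_j-\tilde r_j|$. We also use the following fact: if $p_j\le\rho$ and $|z_j|\le F(j\rho)$ for all $j$, with $F$ nonnegative and nonincreasing, then $z^*\le F$. Indeed, $|z_j|>F(t)$ forces $j\rho<t$, and these pairs have total propensity at most $t$.

*Step 1: $W\lesssim m\mathfrak M_0$.* Take $p_j=\rho$, and let $\mathcal Q$ contain only this vector, so that $\Delta=0$. Let $n_0=\lfloor1/(4\rho)\rfloor$ and $\rho_0=n_0\rho\in(\frac18,\frac14]$. Form $M=\lfloor n/n_0\rfloor$ cells of $n_0$ consecutive pairs. On leftover pairs, set all ratings, predictions and imputed ratings to $\frac12$.

Let $d=\lfloor\log_2N_H\rfloor$ and $d'=\lfloor\log_2N_G\rfloor$, so that $1\le d\le d'\le\lfloor4m\rfloor\le M$. Set $\gamma_i=1$ for $i\le d'$ and $\gamma_i=\beta(i\rho_0)$ otherwise. Every rating in cell $i$ equals $(1+y_i\gamma_i)/2$, where the $y_i$ are independent uniform signs.

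The class $\mathcal G$ consists of the $2^{d'}$ sign patterns on the first $d'$ cells, with imputed rating $\frac12$ elsewhere. The correct pattern has $|\delta_j|\le\beta(j\rho)$. Assign cell $i$ to the block $l\in\{1,\dots,d\}$ with $l\equiv i\pmod d$. For each $\sigma\in\{\pm1\}^d$, the space $\mathcal H$ contains the matrix that predicts $(1+\sigma_l\gamma_i)/2$ on each cell $i$ of block $l$. The problem is admissible.

Let $Z_l=\sum\gamma_iy_i$ and $A_l^2=\sum\gamma_i^2$, both summed over block $l$. A learner that returns $\hat\sigma$ has excess inaccuracy $\frac{n_0}{2n}\sum_l(|Z_l|-\hat\sigma_lZ_l)$. Since $\mathbb EZ_l^4\le3A_l^4$, Hölder's inequality gives $\mathbb E|Z_l|\ge A_l/\sqrt3$.

A cell contains an observed rating with probability at most $\frac14$, and the signs of unobserved cells remain uniform given the data. Writing $Z_l^{\rm obs}$ for the part of $Z_l$ from observed cells, we get

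$$\mathbb E[\hat\sigma_lZ_l]=\mathbb E[\hat\sigma_lZ_l^{\rm obs}]\le\big(\mathbb E(Z_l^{\rm obs})^2\big)^{1/2}\le A_l/2 .$$

Therefore $\sum_lA_l\lesssim m\mathfrak M_0$.

The $\gamma_i$ are nonincreasing and the first $d$ equal $1$. So $A_1^2\ge\dots\ge A_d^2\ge\max\{1,A_1^2-1\}$, and each $A_l^2\ge\frac1{2d}\sum_i\gamma_i^2$. Finally,

$$\int\tilde\beta^2\le\log N_G+\rho_0+\rho_0\sum_{i\le M}\beta(i\rho_0)^2\lesssim\sum_i\gamma_i^2 .$$

Hence $W\lesssim\sum_lA_l\lesssim m\mathfrak M_0$.

*Step 2: two indistinguishable priors.* Choose a new $M\le n$ and, for $j\le M$, numbers $\theta_j\in[0,\frac13]$ and $\gamma_j\in[0,1]$. Let $\sigma$ be a uniform sign. Independently, let $y_1,\dots,y_M$ be independent signs with means $\theta_j$. For $j\le M$, set

$$r_j=\frac{1+\sigma y_j\gamma_j}2,\qquad h^\pm_j=\frac{1\pm\gamma_j}2,\qquad p_j=\begin{cases}\rho\,\dfrac{1-\theta_j}{1+\theta_j}&\text{if }y_j=1,\\[2mm] \rho&\text{if }y_j=-1.\end{cases}$$

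For $j>M$, set $r_j=h_j^\pm=\frac12$ and $p_j=\rho$. Let $\mathcal H=\{h^+,h^-\}$. Then $p_j\in[\rho/2,\rho]$ and $\rho|1/p_j-1/\rho|\le3\theta_j$.

We reveal the sign $\sigma y_j$ whenever pair $j\le M$ is observed, which can only help the learner. Averaged over $y_j$, each of the two signs is seen with probability $\rho(1-\theta_j)/2$. Hence the data have a product law $\nu$ that does not depend on $\sigma$.

Moreover, $n(\mathcal P(h^{-\sigma})-\mathcal P(h^\sigma))=\sum_j\gamma_jy_j$, which has mean $\sum_j\gamma_j\theta_j$ and variance at most $\sum_j\gamma_j^2$. A learner that returns $h^{\hat\sigma}$ therefore satisfies

$$m\,\mathbb E\big[\mathcal P(h^{\hat\sigma})-\min_h\mathcal P(h)\big]\ge\Pr(\hat\sigma\ne\sigma)\,\rho\sum_j\gamma_j\theta_j-\rho\Big(\sum_j\gamma_j^2\Big)^{1/2}.\tag{13}$$

*Step 3: four choices of classes.* In cases 2 to 4 below, let $N$ be $N_G$, $N_Q$ and $\min\{N_G,N_Q\}$, respectively. If $N<32$, then $I_i\le\log32\lesssim W$, and Step 1 covers that case. Otherwise put

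$$K=\lfloor N/2\rfloor\ge\max\{16,\sqrt N\},\qquad M=\Big\lfloor\frac{\log N}{12\rho}\Big\rfloor .$$

Draw a codebook of $K$ independent copies of $y$, show it to the learner, and let the true $y$ be a uniformly chosen codeword. The marginal law of $y$ is unchanged, so Eq. 13 still holds. In case 1, take $M=n$ and use no codebook.

| Case | $\theta_j$ | $\gamma_j$ | Imputed ratings in $\mathcal G$ | Propensities in $\mathcal Q$ |
|---|---|---|---|---|
| 1 | $\alpha(j\rho)/3$ | $\beta(j\rho)$ | $h^+$ and $h^-$ | the constant $\rho$ |
| 2 | $\alpha(j\rho)/3$ | $1$ | $r$ for each codeword and each $\sigma$ | the constant $\rho$ |
| 3 | $1/3$ | $\beta(j\rho)$ | $h^+$ and $h^-$ | $p$ for each codeword |
| 4 | $1/3$ | $1$ | $r$ for each codeword and each $\sigma$ | $p$ for each codeword |

The classes have the allowed sizes and depend only on the codebook. For condition 4, use imputed ratings $h^\sigma$ in cases 1 and 3 and $r$ in cases 2 and 4. Use propensities $\rho$ in cases 1 and 2 and $p$ in cases 3 and 4.

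In every case, $\rho\kappa_j\le\alpha(j\rho)$ and $|\delta_j|\le\beta(j\rho)$. In cases 2 to 4, one of the two models is exact. In case 1, $\delta_j=0$ when $y_j=1$, and $\Delta_j=0$ when $y_j=-1$. So every problem drawn is admissible and has $\Delta_j\delta_j=0$.

*Step 4: the codebook does not reveal $\sigma$.* In case 1, $\Pr(\hat\sigma\ne\sigma)=\frac12$. In the other cases, let $P_{\sigma,y}$ be the law of the data given $\sigma$ and $y$, and let $\nu_\sigma$ be its average over the codebook. This is an average of $K$ independent random laws with mean $\nu$. Summing over data sets $D$ and averaging over codebooks,

$$\mathbb E\,\chi^2(\nu_\sigma\|\nu)\le\frac1K\,\mathbb E_y\sum_D\frac{P_{\sigma,y}(D)^2}{\nu(D)}=\frac1K\prod_{j\le M}\mathbb E\Big[\frac{p_j^2}{\rho(1-\theta_j)/2}+\frac{(1-p_j)^2}{\mathbb E(1-p_j)}\Big]\le\frac{(1+3\rho)^M}K .$$

Since $3\rho M\le\frac14\log N\le\frac12\log K$, the right side is at most $K^{-1/2}\le\frac14$. Total variation distance is at most $\frac12\sqrt{\chi^2}$, so the expected distance between $\nu_+$ and $\nu_-$ is at most $\frac12$. Thus $\Pr(\hat\sigma\ne\sigma)\ge\frac14$.

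*Step 5: combining the bounds.* In the four cases, $3\gamma_j\theta_j=F(j\rho)$ with $F=\alpha\beta$, $\alpha$, $\beta$ and $1$, respectively. Each $F$ is nonincreasing and at most $1$, so

$$\rho\sum_{j\le M}F(j\rho)\ge\int_0^{(M+1)\rho}F-\rho\ge\frac{I_i}{12}-1 .$$

Also $\gamma_j\le\tilde\beta(j\rho)$, so $\rho(\sum_j\gamma_j^2)^{1/2}\le(\int\tilde\beta^2)^{1/2}\lesssim W$. Eq. 13 gives $I_i\lesssim m\mathfrak M_0+W$ for each $i$. With Step 1, we conclude that $m\Psi\le\sum_iI_i+W\lesssim m\mathfrak M_0$. □
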